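\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{prf}{\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Exponential alphabet gaps between linear and non-linear codes with restricted decoding and error sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an erasure code of dimension $k$ that has to be decoded only from the edges of a given hypergraph. We ask how large a field a linear code may need when a non-linear code exists over an alphabet of size $q$. For $k$-uniform hypergraphs and every fixed $k\ge3$, we show that the answer is $q^{\Theta(q^{k-2})}$. For edges of arbitrary size, and for codes that correct prescribed error sets, it is at least $q^{(1-o(1))q^{k-2}}$ when $k\ge3$ and $q$ grows, and it is $\exp(\Theta(q^k))$ when $q$ is fixed and $k$ grows. The lower bounds also hold for vector-linear and abelian group codes. The main step is an asymptotically sharp Frankl--R\"odl theorem for growing alphabets. If $q$ is large in terms of $\eps$ and $\lambda\ge q$, then any two families of balanced $q$-ary words of length $\lambda q^2$ and density at least $q^{-(1-\eps)\lambda}$ contain words, one from each family, in which every pair of symbols occurs exactly $\lambda$ times. It follows that for $k\ge3$ the universal hypergraph of the model has chromatic number $q^{(1+o(1))q^{k-2}}$.
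\end{abstract}

\section{Introduction}

A storage system seldom has to survive every pattern of failures. Its layout dictates which nodes can fail together, and a code designed for these patterns alone can use a far smaller alphabet than a Maximum Distance Separable (MDS) code. Gonen, Haviv, Langberg and Sprintson \cite{GHLS} described this design problem by a hypergraph $G$. The vertices are the coordinates of the code, and the edges are the sets from which a message of $k$ symbols must be recoverable. Gonen, Langberg and Sprintson \cite{GLS} extended the model to edges of arbitrary size and to errors.

A basic question in this model is what linearity costs. If $G$ has a code over $q$ symbols, how large a field may a linear code need? The gap recorded in \cite[Proposition~3]{GLS} is $5$ versus $3$, for $k=2$, and finding a larger one is left open there. The question is tied to a coloring problem. Among the $k$-uniform hypergraphs with a code over $q$ symbols there is a universal one, $G_{q,k}$, and for all of them a field of size at most $2\chi(G_{q,k})$ suffices. For prime powers $q$, it is shown in \cite[Proposition~1]{GLS} that
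\begin{equation}\label{eq:old}
\frac{q^k-1}{q-1}\le\chi(G_{q,k})\le\binom{q^{k-1}+1}{q^{k-2}+1}.
\end{equation}
For fixed $k\ge3$, these bounds allow anything from polynomial to exponential growth in $q$.

We show that for all $k\ge3$ the upper bound in \eqref{eq:old} has the right exponent: $\chi(G_{q,k})=q^{(1+o(1))q^{k-2}}$ as $q\to\infty$. We deduce that for fixed $k\ge3$ the worst-case field size for $k$-uniform hypergraphs is $q^{\Theta(q^{k-2})}$. Already in dimension three, a non-linear code may use symbols of $\log_2q$ bits where every linear code needs symbols of $\Omega(q\log q)$ bits. With edges of arbitrary size, a binary non-linear code may exist where linear codes need a field of size $2^{\Theta(2^k)}$, and this is the worst possible. Vector-linear codes do not escape these lower bounds.

Our main tool is a forbidden intersection theorem. Frankl and R\"odl \cite{FR} proved that dense families of partitions into a \emph{fixed} number $q$ of parts realize every intersection pattern whose entries are all of linear size. Cao et al.\ \cite{Cao} applied their theorem to generalized Hadamard graphs, and we use it to treat bounded $q$. It requires the length to be large in terms of $q$, and so gives nothing when $k$ is fixed. Growing alphabets are treated in \cite{KL17,KLLM} for a single constraint, the Hamming distance. Vector-valued constraints are treated in \cite{KL20} in fixed dimension, and partitions with many parts of fixed size in \cite{Kup}. We need to meet $(q-1)^2$ exact constraints at once, in words whose length may be only $q^3$. Related separations are known in multicast network coding, between linear and non-linear binary codes \cite{DFZ} and between scalar and vector-linear codes \cite{EW}.

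Several ideas in the proof have earlier sources. Trading unions of sections of a family against their intersections appears in \cite{FR} and in Pajor's proof of the Sauer--Shelah lemma \cite{Pajor}. Sequential sampling under a relative entropy budget goes back to Marton \cite{Marton}. Correcting an approximate solution by local switches prepared in advance is in the spirit of the absorbing method \cite{RRS}.

Section~\ref{sec:pre} sets up the model and recalls earlier results. Section~\ref{sec:bounds} states the intersection theorem and derives the bounds on the alphabet size. Section~\ref{sec:proof} proves the intersection theorem, and Section~\ref{sec:err} transfers the bounds to error correction.

\section{Model and Preliminaries}\label{sec:pre}

\subsection{Erasure correction with prescribed decoding sets}

All alphabets are finite and have at least two symbols.

\begin{definition}[The $q_k$ parameters]
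Let $G=([n],E)$ be a hypergraph. An encoder $C:F^k\to F^n$ is \emph{good} for $G$ if, for every $e\in E$, the symbols $(C_i(m))_{i\in e}$ determine the message $m$. As in \cite{GHLS,GLS}, $q_k(G)$ is the least $|F|$ for which a good encoder exists, and $q_{k,lin}(G)$ is the same quantity when $F$ is a field and $C$ is linear. We write $q_{k,add}(G)$ for the same quantity when $F$ is an abelian group and $C$ is a homomorphism.
\end{definition}

Clearly $q_k\le q_{k,add}\le q_{k,lin}$. The parameter $q_{k,add}$ covers vector-linear codes and linear codes over rings and modules.

\begin{definition}[The cost of linearity]
$\Lambda(q,k)$ is the maximum of $q_{k,lin}(G)$ over all hypergraphs $G$ with $q_k(G)\le q$. The maximum over the $k$-uniform ones is $\Lambda_{unif}(q,k)$.
\end{definition}

Let $\chi_k(G)$ be the least number of colors in a vertex coloring in which every edge receives at least $k$ colors. For $k$-uniform $G$ this is the strong chromatic number $\chi(G)$. Assigning one coordinate of a Reed--Solomon code to each color gives the following bound.

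\begin{theorem}[Codes from colorings, \cite{GHLS,GLS}]\label{thm:RS}
If $q_k(G)<\infty$, then $q_{k,lin}(G)\le2\chi_k(G)$.
\end{theorem}

\subsection{Orthogonal words}

Let $q\ge2$ and $\lambda\ge1$ be integers, and put $N=\lambda q^2$. A word in $\Z_q^N$ is \emph{balanced} if every symbol occurs in it $\lambda q$ times. Let $V=V_{q,\lambda}$ be the set of balanced words. The \emph{density} of $A\subseteq V$ is $|A|/|V|$.

\begin{definition}[Orthogonality]
The \emph{table} of $u,v\in V$ is the $q\times q$ matrix $T(u,v)$ with entries
\[
T(u,v)_{ab}=|\{x\in[N]:u_x=a,\ v_x=b\}|.
\]
The words are \emph{orthogonal} if all entries equal $\lambda$. We write $\alpha(q,\lambda)$ for the largest density of a subset of $V$ with no two orthogonal members.
\end{definition}

\begin{theorem}[Fixed alphabets, a special case of {\cite[Theorem~1.15]{FR}}]\label{thm:FR}
For every $q\ge2$ there is $c_q>0$ such that $\alpha(q,\lambda)\le\exp(-c_q\lambda)$ for all sufficiently large $\lambda$.
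\end{theorem}

\begin{definition}[The hypergraphs $G_{q,k}$ and $G^*_{q,k}$]
Let $\lambda=q^{k-2}$, so that $N=q^k$. A set $e\subseteq V$ is \emph{separating} if for all distinct $x,y\in[N]$ some $u\in e$ has $u_x\ne u_y$. The hypergraph $G^*_{q,k}$ has vertex set $V$, and its edges are all the separating sets. The hypergraph $G_{q,k}$ of \cite{GLS} consists of its edges of size $k$.
\end{definition}

Identify $[N]$ with $\Z_q^k$. The encoder $C_u(x)=u_x$ is then good for both hypergraphs, so both have $q_k\le q$. Any two orthogonal words $u,v$ lie in a common edge of $G_{q,k}$. Indeed, labeling each set $\{x:u_x=a,v_x=b\}$ bijectively by $\Z_q^{k-2}$ produces the other $k-2$ words.

\section{Bounds on the Alphabet Size}\label{sec:bounds}

The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}[Orthogonal pairs in dense families]\label{thm:main}
For every $\eps\in(0,1)$ there is $q_0$ such that the following holds for all $q\ge q_0$ and $\lambda\ge q$. If $A,B\subseteq V_{q,\lambda}$ both have density at least $q^{-(1-\eps)\lambda}$, then some $u\in A$ is orthogonal to some $v\in B$.
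\end{theorem}

\begin{corollary}[The order of $\alpha$]\label{cor:alpha}
As $q\to\infty$, uniformly in $\lambda\ge q$, we have $\alpha(q,\lambda)=q^{-(1+o(1))\lambda}$. Moreover, there is an absolute constant $c>0$ such that $\alpha(q,\lambda)\le q^{-c\lambda}$ whenever $\lambda\ge q\ge2$.
\end{corollary}

\begin{prf}
The words that begin with $\lambda+1$ zeros contain no orthogonal pair and have density at least $((q-1)/q^2)^{\lambda+1}$. Theorem~\ref{thm:main} with $A=B$ gives the matching upper bound. For the second assertion, use Theorem~\ref{thm:main} with $\eps=1/2$ for $q\ge q_0$, and Theorem~\ref{thm:FR} for each $q<q_0$. Only finitely many pairs $(q,\lambda)$ remain, and each has $\alpha<1$.
\end{prf}

\begin{theorem}[The chromatic number of $G_{q,k}$]\label{thm:chi}
As $q\to\infty$, uniformly in $k\ge3$,
\[
\chi(G_{q,k})=q^{(1+o(1))q^{k-2}}.
\]
For all $q\ge2$ and $k\ge3$ we have $\ln\chi(G_{q,k})=\Theta(q^{k-2}\ln q)$, with absolute constants.
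\end{theorem}

\begin{prf}
A color class contains no orthogonal pair, so $\chi(G_{q,k})\ge1/\alpha(q,q^{k-2})$ and Corollary~\ref{cor:alpha} applies.

For the upper bound we recall the argument of \cite{GLS}, which is valid for every $q$. Let $C$ be good for a $k$-uniform hypergraph $G$ over $q$ symbols, and fix $q^{k-1}+1$ messages. Color a vertex $i$ by a set of $q^{k-2}+1$ of these messages on which $C_i$ is constant. If $i\ne j$ lie in a common edge, then $(C_i,C_j)$ takes each value on exactly $q^{k-2}$ messages, so $i$ and $j$ get different colors. Hence
\begin{equation}\label{eq:upper}
\chi(G)\le\binom{q^{k-1}+1}{q^{k-2}+1}\le(3q)^{q^{k-2}+1}.
\end{equation}
\end{prf}

A large chromatic number forces a large alphabet only for structured codes, and the next lemma makes this quantitative.

\begin{lem}[Additive codes and $\alpha$]\label{lem:add}
Let $\alpha=\alpha(q,q^{k-2})$ with $k\ge3$. Then
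\[
q_{k,add}(G_{q,k})\ge(2\alpha)^{-1/(k-1)}
\qquad\text{and}\qquad
q_{k,add}(G^*_{q,k})\ge\frac1{2q^{2k}\alpha}.
\]
\end{lem}

\begin{prf}
Let $C$ be a good additive encoder for either hypergraph, over a group $F$. For $u\in V$, let $X_u$ be the set of nontrivial characters of $F^k$ that are trivial on $\ker C_u$. On an edge of size $k$ the encoder is a bijection. Thus each $C_u$ is onto $F$, and $|X_u|=|F|-1$. Likewise, if $u,v$ are orthogonal, then $(C_u,C_v)$ is onto $F^2$, so $X_u\cap X_v=\emptyset$. Therefore each character belongs to $X_u$ for at most $\alpha|V|$ words $u$. Double counting gives $|F|-1\le\alpha(|F|^k-1)$, which implies the first bound.

Now let $C$ be good for $G^*_{q,k}$. For each message $m\ne0$, the set $\{u:C_u(m)=0\}$ is not an edge. So there is a pair $x\ne y$ such that $u_x=u_y$ for all its members. One pair serves a set of messages of density
\[
\mu\ge(1-|F|^{-k})\Big/\binom N2\ge N^{-2}.
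\]
Let $f$ be the indicator function of this set, and let $\hat f(\psi)=\E_m f(m)\overline{\psi(m)}$. If $u_x\ne u_y$, then $f$ vanishes on $\ker C_u$, and so $\mu+\sum_{\psi\in X_u}\hat f(\psi)=0$. By Cauchy--Schwarz,
\[
\mu^2\le|F|\sum_{\psi\in X_u}|\hat f(\psi)|^2.
\]
At least half of the words $u\in V$ have $u_x\ne u_y$. Averaging over $u$ and applying Parseval's identity gives $\mu^2/2\le|F|\alpha\mu$, which implies the second bound.
\end{prf}

\begin{theorem}[Gap between linear and non-linear codes]\label{thm:gap}
Let $k\ge3$.
\begin{enumerate}
\item For fixed $k$ and $q\to\infty$,
\[
q^{\left(\frac1{k-1}-o(1)\right)q^{k-2}}\le q_{k,add}(G_{q,k})\le\Lambda_{unif}(q,k)\le q^{(1+o(1))q^{k-2}}.
\]
\item For $q\to\infty$, uniformly in $k$,
\[
q^{(1-o(1))q^{k-2}}\le q_{k,add}(G^*_{q,k})\le\Lambda(q,k)\le2q^{q^{k-1}+1}.
\]
\item For fixed $q\ge2$ and $k\to\infty$, both $q_{k,add}(G^*_{q,k})$ and $\Lambda(q,k)$ are $\exp(\Theta(q^k))$.
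\end{enumerate}
\end{theorem}

\begin{prf}
The lower bounds follow from Lemma~\ref{lem:add} and Corollary~\ref{cor:alpha}. The upper bound on $\Lambda_{unif}$ follows from \eqref{eq:upper} and Theorem~\ref{thm:RS}.

Let $C$ be good for an arbitrary $G$ over $q$ symbols. Fix $q^{k-1}+1$ messages, and color each vertex $i$ by the restriction of $C_i$ to them. An edge with fewer than $k$ colors would fail to distinguish two of these messages. Thus $\chi_k(G)\le q^{q^{k-1}+1}$. This bound increases with $q$, so Theorem~\ref{thm:RS} gives $\Lambda(q,k)\le2q^{q^{k-1}+1}$ for all $q$ and $k$.
\end{prf}

We do not determine the constant in the exponent in item~1, and the exponents in item~2 differ by a factor of about $q$. Our results do not cover $k=2$.

\section{Orthogonal Pairs in Dense Families}\label{sec:proof}

We now prove Theorem~\ref{thm:main}. We split the coordinates into blocks of bounded size and choose $u\in A$ block by block. Where $u$ is constant on a block, the order of the symbols of $v$ in that block does not affect the table. Leaving this order undecided enlarges the set of possible continuations of $v$. We spend the gain on other blocks, where we insist that two different arrangements remain available. The outcome is a table together with many independent switches, which we use to make all entries equal.

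Fix $\eps$, and put
\[
\delta=\eps/10,\qquad \eta=\delta/1000,\qquad r=\lceil1/\eta\rceil .
\]
Let $s$ be the least power of two with $s\ge70/\eps$. Constants in $O(\cdot)$ depend only on $\eps$. The notation $o(\cdot)$ refers to $q\to\infty$, uniformly in $\lambda\ge q$, $A$ and $B$, and we assume throughout that $q$ is large. Relative entropy, denoted by $\KL$, uses natural logarithms.

We use a standard estimate on types \cite[Section~11.1]{CT}. If $\nu$ is a distribution on $m$ points and $t\nu$ is integral, then $t$ independent samples have empirical distribution exactly $\nu$ with probability at least $(t+1)^{-m}$. Since $\lambda\ge q$, we have $q\ln(N+1)=O(\lambda\ln q)$. In particular, $|V|\ge q^{N-O(\lambda)}$.

\subsection{Blocks and states}

Fix permutations $\sigma_1,\dots,\sigma_4$ of $\Z_q$ such that, in the multigraph with edges $\{a,\sigma_j(a)\}$,
\begin{equation}\label{eq:exp}
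\text{at least $\min(|J|,q-|J|)$ edges leave each set $J\subseteq\Z_q$.}
\end{equation}
Random permutations have this property with high probability. Indeed, by Friedman's theorem \cite{Fri}, the second eigenvalue of this $8$-regular multigraph is at most $2\sqrt7+o(1)<6$.

Partition $[N]$ into blocks, grouped into classes. A class $c$ has $n_c$ blocks of size $s_c$, and a permutation $\sigma_c$ of $\Z_q$.
\begin{itemize}
\item There are four \emph{short} classes, with $s_c=2$ and permutations $\sigma_1,\dots,\sigma_4$. In each, $n_c$ is the largest multiple of $8q$ not exceeding $\delta N/8$.
\item There are $r^2$ \emph{long} classes, with $s_c=s$ and permutations $a\mapsto a+j$ for $j=1,\dots,r^2$. In each, $n_c$ is the largest multiple of $(s+6)q$ not exceeding $(1-\delta)N/(sr^2)$.
\item The remaining $O(q)$ coordinates form one class of singletons, with the identity permutation. Their number is a multiple of $q$.
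\end{itemize}

Index the positions of a block of class $c$ by a vector space $\Gamma_c$ over $\F_2$ with $s_c$ elements. A \emph{state} of the block is a pair $(\ell,a)$, where the \emph{shape} $\ell:\Gamma_c\to\F_2$ is a linear map and the \emph{label} $a$ lies in $\Z_q$. The state writes $a$ at the positions $x$ with $\ell(x)=0$, and $\sigma_c(a)$ at the others. Define a distribution on states by $\nu_c(\ell,a)=\nu_c(\ell)/q$, where
\[
\nu_c(0)=\frac7{s_c+6},\qquad \nu_c(\ell)=\frac1{s_c+6}\quad(\ell\ne0).
\]
Let $\nu$ be the product of these distributions over all blocks. Let $\mathcal A$ be the set of state assignments that write a word of $A$.

We make two reductions. First, with $\nu$-probability at least $(N+1)^{-O(q)}$, the states in every class $c$ have empirical distribution exactly $\nu_c$. The word written is then balanced. A random permutation of $[N]$ maps a balanced word to a uniform element of $V$. Hence, after applying a suitable permutation to both $A$ and $B$, we may assume
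\begin{equation}\label{eq:A}
\nu(\mathcal A)\ge(N+1)^{-O(q)}|A|/|V|\ge q^{-O(\lambda)}.
\end{equation}

Second, let $n\ge N/s$ be the number of blocks, and order the blocks at random. Fix $v\in V$ and $b\in\Z_q$, and let $Y$ count the occurrences of $b$ in the last $t$ blocks of $v$. A block contains at most $s$ occurrences, and at most $s/q$ on average. Sampling without replacement has no larger exponential moments than sampling with replacement \cite[Theorem~4]{Hoe}. So $\E\exp(Y/s)\le\exp(2t/q)$, and
\[
\Pr[Y>3s(t/q+\ln q)]\le q^{-3}\exp(-t/q).
\]
The sum of these bounds over $t$ and $b$ is at most $1/q$. We may therefore fix an order and discard at most half of $B$, so that
\begin{equation}\label{eq:tail}
\text{for all $v\in B$ and all $t$, each symbol occurs at most $3s(t/q+\ln q)$ times in the last $t$ blocks of $v$.}
\end{equation}
From now on $|B|\ge\frac12q^{-(1-\eps)\lambda}|V|$.

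\subsection{Preparing the switches}

Let $\Gamma$ be a finite vector space over $\F_2$. It acts on words $z\in\Z_q^\Gamma$ by $(gz)(x)=z(x+g)$. Let $W$ be a nonempty set of pairs $(z,y)$, where $z\in\Z_q^\Gamma$ and $y$ ranges over a finite set. For any pair $(z,y)$, put $S(z,y)=\{g\in\Gamma:(gz,y)\in W\}$. Define
\[
W^0=\{(z,y):S(z,y)\ne\emptyset\},\qquad
W^\ell=\{(z,y):\ell(S(z,y))=\F_2\}\quad(\ell\ne0).
\]

\begin{lem}[The gain pays for the losses]\label{lem:local}
Write $|W^0|=(1+w)|W|$. There are numbers $\gamma_\ell\ge0$ such that $|W^\ell|\ge(1-\gamma_\ell)|W|$ for all $\ell\ne0$, and $\sum_{\ell\ne0}\gamma_\ell\le w$.
\end{lem}

\begin{prf}
Give each $(z,y)\in W^0$ the weight $\theta=|S(z,y)|/|\Gamma|\le1$. The total weight is $|W|$. Let $\gamma_\ell|W|$ be the weight of $W^0\setminus W^\ell$; then $|W^\ell|\ge(1-\gamma_\ell)|W|$. A pair lies in $W^0\setminus W^\ell$ exactly when $\ell$ is constant on $S(z,y)$. The affine span of $S(z,y)$ has at least $\theta|\Gamma|$ elements, so this happens for at most $1/\theta-1$ nonzero maps $\ell$. Hence
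\[
|W|\sum_{\ell\ne0}\gamma_\ell\le\sum_{W^0}(1-\theta)=w|W|.
\]
\end{prf}

We now define a random process with one step per block. Put $\kappa=(\ln q)^{-3}$ and $B_0=B$. Before step $i$ we have the states of blocks $1,\dots,i-1$ and a nonempty set $B_{i-1}$ of words on blocks $i,\dots,n$. We regard these words as pairs $(z,y)$, where $z$ is the part on block $i$. Let $c$ be the class of block $i$.

Let $P_i$ be the law of the $i$th state under $\nu(\cdot\mid\mathcal A)$, given the earlier states. Put
\[
K_i=\KL(P_i\|\nu_c),\qquad w_i=|B_{i-1}^0|/|B_{i-1}|-1.
\]
The step, and its block, are \emph{regular} if $K_i\le\kappa$ and $w_i\le1/4$. This depends only on the past. The step consists of three operations.
\begin{enumerate}
\item Draw the state $(\ell_i,a_i)$ from $P_i$.
\item Put $B_i'=B_{i-1}^{\ell_i}$ if the step is regular or $\ell_i=0$. Otherwise put $B_i'=B_{i-1}$. Let $Z_i=|B_i'|/|B_{i-1}|$. By Lemma~\ref{lem:local}, $Z_i\ge3/4$.
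\item Let $Q_i$ be the law of block $i$ of a uniform word of $B_i'$. Draw $z_i$ from $Q_i$, and put $B_i=\{y:(z_i,y)\in B_i'\}$.
\end{enumerate}

The states write a word $u\in A$. Put $z=(z_1,\dots,z_n)$. The set $B_n$ consists of the empty word, and $Q_i(z_i)=|B_i|/(Z_i|B_{i-1}|)$. Therefore
\begin{equation}\label{eq:prod}
\prod_{i=1}^nQ_i(z_i)Z_i=\frac1{|B|}.
\end{equation}

Call block $i$ \emph{flexible} if it is regular and $\ell_i\ne0$. To \emph{flip} it is to replace $z_i$ by $gz_i$ for some $g$ with $\ell_i(g)=1$. The contribution of $gz_i$ to the table with $u$ depends on $g$ only through $\ell_i(g)$. Thus a flip has a well-defined effect on the table: it exchanges the contributions of the block to rows $a_i$ and $\sigma_c(a_i)$.

\begin{lem}[Every set of flips is realized in $B$]\label{lem:real}
Every word of $B_i$ is the suffix of a word of $B$ whose first $i$ blocks are rearrangements of $z_1,\dots,z_i$. In particular, $z$ is balanced. If $z'$ is obtained from $z$ by flipping any set of flexible blocks, then $T(u,z')=T(u,v)$ for some $v\in B$.
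\end{lem}

\begin{prf}
If $y\in B_i$, then $(z_i,y)\in B_i'$, so $(g_iz_i,y)\in B_{i-1}$ for some $g_i$. Iterating backwards proves the first assertion. For a flexible block we may prescribe $\ell_i(g_i)$, by the definition of $B_{i-1}^{\ell_i}$. For any other block, either $\ell_i=0$ or we may take $g_i=0$, and in both cases the contribution to the table is unchanged. Starting from the empty word in $B_n$ gives the required $v$.
\end{prf}

\subsection{Typical behavior of the process}

In a regular step, let $Q_i^\ell$ be the law that $Q_i$ would be if $\ell_i=\ell$. It depends only on the past. Let $K_i^\ell$ be its relative entropy with respect to the uniform law on $\Z_q^{\Gamma_c}$. Put $L=\lambda(\ln q)^2$.

\begin{lem}[Entropy budget]\label{lem:budget}
The following event $\mathcal G$ has probability $1-o(1)$:
\[
\sum_iK_i\le L,\qquad \sum_{i\ \mathrm{regular}}\ \sum_\ell K_i^\ell\le L,\qquad \prod_iZ_i\ge\frac1q,
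\]
and at most $2\lambda(\ln q)^5$ steps are irregular.
\end{lem}

\begin{prf}
Call a step \emph{sparse} if $K_i\le\kappa$ and $w_i>1/4$, and put $\rho=1/(2s+12)$. We claim that
\begin{equation}\label{eq:super}
\E[1/Z_i\mid\text{past}]\le1-\rho\cdot\mathbf 1[\text{step $i$ is sparse}].
\end{equation}
If $K_i>\kappa$, then $Z_i\ge1$ and the claim holds. If $K_i\le\kappa$, Pinsker's inequality gives $\nu_c(\ell)/2\le P_i(\ell)\le2\nu_c(\ell)$ for every shape $\ell$.

In a sparse step we have $Z_i\ge1$, and $1/Z_i\le4/5$ when $\ell_i=0$. Since $P_i(0)/5\ge\rho$, the claim follows. In a regular step, $1/Z_i\le1-\frac45w_i$ when $\ell_i=0$. When $\ell_i=\ell\ne0$, Lemma~\ref{lem:local} gives $1/Z_i\le1+\frac43\gamma_\ell$. Hence
\[
\E[1/Z_i\mid\text{past}]-1\le\frac{w_i}{s_c+6}\left(-\frac72\cdot\frac45+2\cdot\frac43\right)\le0 .
\]
This proves \eqref{eq:super}. In particular $\E\prod_iZ_i^{-1}\le1$, so $\prod_iZ_i\ge1/q$ with probability at least $1-1/q$.

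By the chain rule and \eqref{eq:A}, $\E\sum_iK_i=\ln(1/\nu(\mathcal A))=O(\lambda\ln q)$. Writing $|z_i|$ for the size of block $i$, we get from \eqref{eq:prod} that
\[
\sum_i\ln\big(q^{|z_i|}Q_i(z_i)\big)+\sum_i\ln Z_i=\ln(q^N/|B|)=O(\lambda\ln q).
\]
Given the past, each term of the first sum has nonnegative expectation, as it is an average of relative entropies. In a regular step this expectation is at least $\rho\sum_\ell K_i^\ell$. By \eqref{eq:super} and the inequality $\ln Z\ge1-1/Z$, each term of the second sum has nonnegative conditional expectation, which is at least $\rho$ in a sparse step.

Thus $\sum_iK_i$, the sum of the $K_i^\ell$, and the number of sparse steps all have expectation $O(\lambda\ln q)$. By Markov's inequality, all three are at most $L$ with probability $1-o(1)$. The number of irregular steps is then at most $L/\kappa+L$.
\end{prf}

A \emph{test} consists of a class $c$, a state $(\ell,a)$, and a set $\mathcal E\subseteq\Z_q^{\Gamma_c}$. Let $\pi$ be the density of $\mathcal E$ in $\Z_q^{\Gamma_c}$, and put $h=\max(1,q\pi)$. Let $X$ be the number of regular blocks $i$ of class $c$ with state $(\ell,a)$ and $z_i\in\mathcal E$. For independent samples from $\nu_c$ and the uniform law, the expected count would be
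\[
\bar X=n_c\nu_c(\ell)\pi/q\le h\lambda .
\]

\begin{lem}[Counting regular blocks]\label{lem:count}
For each fixed $\xi\in(0,1)$ and all large $q$, every test satisfies
\[
\Pr\big[\mathcal G\text{ and }|X-\bar X|>\xi h\lambda\big]\le2\exp(-\xi^2h\lambda/20).
\]
\end{lem}

\begin{prf}
Let $I$ be the set of regular steps of class $c$. Put $p=\nu_c(\ell,a)\le1/q$, $p_i=P_i(\ell,a)$ and $\pi_i=Q_i^\ell(\mathcal E)$. Given the past, a step $i\in I$ is counted by $X$ with probability $p_i\pi_i$. Put $\tilde X=\sum_{i\in I}p_i\pi_i$.

Let $d_i=\sqrt{p_i}-\sqrt p$ and $d_i'=\sqrt{\pi_i}-\sqrt\pi$. The squared Hellinger distance is at most the relative entropy, so $d_i^2\le K_i\le\kappa$ and $(d_i')^2\le K_i^\ell$. Also
\[
\sqrt{p_i\pi_i}-\sqrt{p\pi}=\sqrt\pi\,d_i+\sqrt p\,d_i'+d_id_i'.
\]
On $\mathcal G$, the triangle inequality for the Euclidean norm on $\mathbb R^I$ gives
\[
\Big|\sqrt{\tilde X}-\sqrt{|I|p\pi}\Big|\le\sqrt{\pi L}+\sqrt{pL}+\sqrt{\kappa L}=o\big(\sqrt{h\lambda}\big).
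\]
Moreover $0\le\bar X-|I|p\pi\le2\lambda(\ln q)^5\pi/q=o(h\lambda)$. Hence $\tilde X=\bar X+o(h\lambda)$ on $\mathcal G$.

The difference $X-\tilde X$ is a sum of martingale differences bounded by $1$, whose total conditional variance is at most $\tilde X$. By Freedman's inequality \cite{Fre}, the probability that $|X-\tilde X|\ge\xi h\lambda/2$ and $\tilde X\le2h\lambda$ is at most $2\exp(-\xi^2h\lambda/20)$.
\end{prf}

A flexible long block $i$ is an \emph{$(a,b)$-block} if $b$ occurs exactly once in $z_i$, at a position where $u$ equals $a$.

\begin{lem}[Supply of switches]\label{lem:supply}
With probability $1-o(1)$, the following hold for all $a,b\in\Z_q$.
\begin{enumerate}
\item The regular blocks contribute $\lambda+o(\lambda)$ to $T(u,z)_{ab}$.
\item The number of $(a,b)$-blocks in each long class is $(1-\delta)\frac{s-1}{s+6}\cdot\frac{\lambda}{r^2}+o(\lambda)$. For each $b'\ne b$, only $o(\lambda)$ of the $(a,b)$-blocks have $b'$ in $z_i$.
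\item For each short class and each $J\subseteq\Z_q$, at least $6\eta\lambda\min(|J|,q-|J|)$ flexible blocks of that class have label $a$, $z_i(0)\in J$ and $z_i(1)\notin J$.
\end{enumerate}
\end{lem}

\begin{prf}
Since $\lambda\ge q$, Lemma~\ref{lem:count} gives $X=\bar X+o(\lambda)$ simultaneously for any $q^{O(1)}$ tests with $h=1$, with probability $1-o(1)$.

Fix a class $c$, a shape $\ell$ and a position $x$. Exactly one label writes $a$ at $x$. For item~1, use this label and the set $\mathcal E$ of words with $b$ at $x$. Summing over the $O(1)$ triples $(c,\ell,x)$, the values $\bar X$ add up to $\sum_cn_cs_c/q^2=\lambda$. For item~2, take $\ell\ne0$ and require in addition that $b$ occur nowhere else. Then $\pi=(1+o(1))/q$, and summing over $\ell$ and $x$ gives the stated count. If we also require that $b'$ occur, then $\pi=O(q^{-2})$ and $\bar X=o(\lambda)$.

For item~3, let $j=\min(|J|,q-|J|)\ge1$. Here $q\pi=j(q-j)/q$, so both $q\pi$ and $h$ lie between $j/2$ and $j$. Thus
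\[
\bar X=(1+o(1))\frac{\delta\lambda q\pi}{64}\ge7\eta\lambda j .
\]
Apply Lemma~\ref{lem:count} with $\xi=\eta$. There are at most $8q^{j+1}$ tests for each $j$, and $\sum_{j\ge1}16q^{j+1}\exp(-\eta^2j\lambda/40)=o(1)$.
\end{prf}

The irregular blocks are few, but they may all contribute to the same entry of the table. The next lemma bounds their effect. It is the only place where the constant $1-\eps$ in the density of $B$ is used.

\begin{lem}[Irregular blocks]\label{lem:irr}
With probability $1-o(1)$, for every set $J$ of at most $r$ symbols, the irregular blocks of $z$ contain at most $(1-\eps/2)\lambda$ entries from $J$.
\end{lem}

\begin{prf}
It suffices to consider $|J|=r$. By Lemma~\ref{lem:real} and \eqref{eq:tail}, each symbol occurs at most $3s(t/q+\ln q)$ times in the last $t$ blocks of $z$. Call step $i$ \emph{early} if $t=n-i+1\ge q\ln q$. The other steps contribute only $O(\ln q)$ entries from $J$. Let $I$ be the set of early irregular steps, and let $Y_i$ be the number of entries of $z_i$ in $J$.

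Let $\omega_i$ be the law of block $i$ of a uniform word of $V$, given that its earlier blocks are $z_1,\dots,z_{i-1}$. Then $\prod_i\omega_i(z_i)=1/|V|$. The law $\omega_i$ draws at most $s$ symbols without replacement from those not yet used. In an early step, the symbols of $J$ make up a fraction at most $6sr/q$ of these. So, with $\tau=q/(\ln q)^5$, the comparison of \cite[Theorem~4]{Hoe} gives
\[
\E_{\omega_i}\tau^{Y_i}\le(1+6sr\tau/q)^s=\exp\big(O((\ln q)^{-5})\big).
\]
On $\mathcal G$, the product of these expectations over $i\in I$ is $\exp(O(\lambda))$.

Consider
\[
M_J=\prod_{i=1}^n\frac{\omega_i(z_i)}{Q_i(z_i)}\ \prod_{i\in I}\frac{\tau^{Y_i}}{\E_{\omega_i}\tau^{Y_i}} .
\]
Given the past and the $i$th state, the factor belonging to step $i$ has expectation at most $1$. Hence $\E M_J\le1$. With probability at least $1-1/q$, therefore, $M_J\le q^{r+1}$ for all $J$. By \eqref{eq:prod}, the first product in $M_J$ equals $(|B|/|V|)\prod_iZ_i$. If $\mathcal G$ also holds, we obtain
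\[
\tau^{\sum_{i\in I}Y_i}\le q^{r+2}\,\frac{|V|}{|B|}\,\exp(O(\lambda))\le q^{(1-\eps+o(1))\lambda}.
\]
Since $\tau=q^{1-o(1)}$, this gives $\sum_{i\in I}Y_i\le(1-\eps+o(1))\lambda$.
\end{prf}

\subsection{Correcting the table}

We use the integral form of the max-flow min-cut theorem. Given a digraph with integer capacities and an integer vector $f$ on its vertices with sum zero, there is an integer flow with net inflow $f$ provided that, for every vertex set $J$, the capacity entering $J$ is at least $\sum_{b\in J}f(b)$. Note that
\begin{equation}\label{eq:cut}
\Big|\sum_{b\in J}f(b)\Big|\le\|f\|_\infty\min(|J|,q-|J|)
\end{equation}
for every $f\in\Z^q$ with sum zero. Below, $\ee_a$ denotes a unit column vector.

\begin{lem}[Routing the error]\label{lem:route}
Let $\Delta$ be an integer $q\times q$ matrix with zero row and column sums, and let $t$ be the largest absolute value of its entries. Then
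\[
\Delta=\sum_{j=1}^4\sum_{a\in\Z_q}(\ee_{\sigma_j(a)}-\ee_a)f_{j,a}^{\top},
\]
where each $f_{j,a}$ is an integer vector with sum zero and $\|f_{j,a}\|_\infty\le2t$.
\end{lem}

\begin{prf}
Regard $(j,a)$ as an arc from $a$ to $\sigma_j(a)$, and allow flows of either sign. By \eqref{eq:exp} and \eqref{eq:cut}, for each $b$ there is an integer flow $\phi_b$ with $\|\phi_b\|_\infty\le t$ whose net inflow is column $b$ of $\Delta$. The row sums of $\Delta$ vanish, so $\sum_b\phi_b$ is an integer circulation, bounded by $qt$.

By the integer decomposition property of totally unimodular systems \cite[Theorem~19.4]{Sch}, this circulation is a sum of $q$ integer circulations $\psi_b$, each bounded by $t$. Put $f_{j,a}(b)=\phi_b(j,a)-\psi_b(j,a)$.
\end{prf}

\noindent{\bf Proof of Theorem~\ref{thm:main}:~~}
Fix an outcome of the process that satisfies Lemmas~\ref{lem:supply} and~\ref{lem:irr}. We first flip long blocks to bring every entry close to $\lambda$, and then flip short blocks to make it exact.

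Let $R_{ab}$ be the contribution of the irregular blocks to $T(u,z)_{ab}$, so that $T(u,z)_{ab}=\lambda+R_{ab}+o(\lambda)$. Call $(a,b)$ \emph{heavy} if $R_{ab}>\eta\lambda$. By Lemma~\ref{lem:irr}, every $R_{ab}$ is at most $(1-\eps/2)\lambda$. There are fewer than $r$ heavy pairs, since the columns of $r$ heavy pairs would violate the same lemma.

Let $(a,b)$ be heavy. By Lemma~\ref{lem:supply} and the choice of $\delta$ and $s$, there are at least $(1-\eps/5-o(1))\lambda$ many $(a,b)$-blocks whose $z_i$ contains no symbol $b'\ne b$ that is the column of a heavy pair. Flip $R_{ab}$ of them. The sets of blocks chosen for different heavy pairs are disjoint.

Flipping an $(a,b)$-block whose class has shift $j$ moves its single $b$ from row $a$ to row $a+j$ or $a-j$. For $q>2r^2$, the new row determines $j$. By item~2 of Lemma~\ref{lem:supply}, the flips made for $(a,b)$ therefore have the following effects:
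\begin{itemize}
\item entry $(a,b)$ decreases by exactly $R_{ab}$;
\item each other entry of column $b$ increases by at most $\lambda/r^2+o(\lambda)$;
\item each entry outside column $b$ changes by $o(\lambda)$.
\end{itemize}
After all these flips, every entry of the new table $T'$ differs from $\lambda$ by at most $\eta\lambda+\lambda/r+o(\lambda)\le3\eta\lambda$.

Put $\Delta_{ab}=\lambda-T'_{ab}$. Both $u$ and $z$ are balanced, so $\Delta$ has zero row and column sums. Lemma~\ref{lem:route} gives vectors $f_{j,a}$ with $\|f_{j,a}\|_\infty\le6\eta\lambda$. Flipping a flexible block of the $j$th short class with label $a$ adds
\[
(\ee_{\sigma_j(a)}-\ee_a)(\ee_{z_i(0)}-\ee_{z_i(1)})^{\top}
\]
to the table. For fixed $(j,a)$, represent each such block by an arc of capacity one from $z_i(1)$ to $z_i(0)$. By item~3 of Lemma~\ref{lem:supply} and \eqref{eq:cut}, some set of these arcs has net inflow $f_{j,a}$. Flip the corresponding blocks, for every $(j,a)$.

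This adds exactly $\Delta$ to $T'$, so every entry is now $\lambda$. By Lemma~\ref{lem:real}, the resulting table is $T(u,v)$ for some $v\in B$.\hfill$\blacksquare$

\section{Error Correction}\label{sec:err}

In the error model of \cite{GLS}, the edges of a hypergraph $G$ are the sets of coordinates that may be corrupted. An encoder \emph{corrects} $G$ if the message can be recovered after arbitrary changes within any one edge, where the decoder is not told the edge. Define $p_k(G)$, $p_{k,lin}(G)$ and $p_{k,add}(G)$ as the least alphabet sizes of general, linear and additive encoders that correct $G$. The decoder is unrestricted in all three cases.

\begin{corollary}[The gap for prescribed error sets]
The maximum of $p_{k,lin}(G)$ over all $G$ with $p_k(G)\le q$ equals $\Lambda(q,k)$. Moreover, some $G$ with $p_k(G)\le q$ has $p_{k,add}(G)=q_{k,add}(G^*_{q,k})$. Hence, for $k\ge3$, items~2 and~3 of Theorem~\ref{thm:gap} hold for error correction as well.
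\end{corollary}

\begin{prf}
By \cite[Proposition~5]{GLS}, an encoder corrects $G$ if and only if it is good for the hypergraph whose edges are the complements of the sets $e_1\cup e_2$, for edges $e_1,e_2$ of $G$. So the maximum is at most $\Lambda(q,k)$.

For the converse we follow the construction in \cite[Theorem~3]{GLS}. Given decoding sets $G_0=([n],E)$, add a set $U$ of $k$ new coordinates. Let $G$ have the error sets $U$ and $[n]\setminus e$ for $e\in E$. The associated decoding sets are the edges of $G_0$, the set $[n]$, and some sets containing $U$. Writing the message on $U$ turns a good encoder for $G_0$ into one that corrects $G$, and deleting $U$ does the reverse. Both operations preserve the alphabet, linearity and additivity. Thus the three $p_k$ parameters of $G$ equal the corresponding $q_k$ parameters of $G_0$.
\end{prf}

\end{document}
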